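\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}

\title{Efficiency Loss and Ownership Design in Networked Electricity Markets with Fixed-Slope Supply Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study nodal-price markets in which a supplier owns generators at many buses and anticipates how its bids change congestion. Costs are quadratic, bids are affine with true slopes and strategic intercepts, and the dispatch enforces DC line limits but no generator limits. We define the \emph{network share} of a supplier, an eigenvalue computed from the slopes and from the shift factors of the lines that can congest. If the largest share is $\sigma<1$, every equilibrium, pure or mixed, wastes at most $\sigma^2/(1-\sigma^2)$ times the competitive producer surplus. For every such network and ownership, some costs and loads give $\sigma^2/(1+\sigma-\sigma^2)$. We then design the ownership. When the lines that can congest are known, minimizing $\sigma$ is exactly the Kadison--Singer paving problem for real projections. Hence, if no single generator has a share above $\delta$, then $m$ suppliers suffice for $\sigma\le(1/\sqrt m+\sqrt\delta)^2$ on a network of any size and topology. When those lines are unknown, one ownership serves all congestion patterns at once. For bounded markups and price margins, its normalized loss is $O(1/m^2+\sqrt{\rho/m}+\rho)$ up to a logarithmic factor, where $\rho$ measures congested lines per generator. The square-root term can be removed on radial networks, and no ownership avoids it on some meshed networks.
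\end{abstract}

\begin{IEEEkeywords}
Electricity markets, supply function equilibrium, price of anarchy, divestiture, Kadison--Singer problem
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

Power injected at one bus of a grid spreads over the lines according to Kirchhoff's laws. Once a line is congested, a change in the output of one generator therefore moves prices at distant buses, some up and some down.

In a market with nodal prices, each generator is offered through a \emph{supply function}. The independent system operator (ISO) finds the cheapest dispatch that the offers and the network allow, and pays each generator the price at its bus. The offers are written by firms, and a firm typically owns plants at many buses. Such a firm can distort the offer of one plant in order to raise the prices paid to its other plants \cite{CHH}.

The network-dependent efficiency bounds in \cite{XBW,LB} confine each supplier to one bus. Xiao, Bandi and Wei \cite{XBW} conclude from their bound that capacity and access to the network should be spread evenly. A regulator who can order divestitures needs to know what ``evenly'' means on a meshed network, and how many firms it takes. These are the two questions of this paper.

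We use the intercept-bidding model of \cite{HMP}, without its generator limits. Costs are quadratic, the slopes of the bids are the true ones, and the suppliers choose the intercepts knowing how the ISO will respond. In this model we obtain the following results on the \emph{supply function equilibrium (SFE)}.
\begin{itemize}
\item \emph{One number governs the efficiency loss.} Let $\sigma<1$ be the largest network share of a supplier. The worst-case loss, divided by the competitive producer surplus, lies between $\sigma^2/(1+\sigma-\sigma^2)$ and $\sigma^2/(1-\sigma^2)$. This holds for each network and each ownership separately (Theorems~\ref{thm:upper} and~\ref{thm:tight}).
\item \emph{The number of firms needed does not grow with the network.} If the lines that can congest are known and each generator has network share at most $\delta$, there is an ownership by $m$ suppliers with $\sigma\le(1/\sqrt m+\sqrt\delta)^2$ (Theorem~\ref{thm:known}). We derive this from the solution of the Kadison--Singer problem \cite{MSS}, and show that every real projection paving problem arises from some power network.
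\item \emph{Unforeseen congestion can cost more on meshed networks.} For equilibria with bounded markups and price margins, one ownership gives a guarantee under all congestion patterns (Theorem~\ref{thm:unknown}). On radial networks the congestion term is linear in $\rho$, the number of congested lines per generator. In general there is a further term $\sqrt{\rho/m}$, up to a logarithm, and there are meshed networks on which every ownership incurs it (Theorem~\ref{thm:mesh}).
\end{itemize}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} sets up the market. Section~\ref{sec:loss} bounds the efficiency loss under a given ownership. Section~\ref{sec:design} designs the ownership. Section~\ref{sec:numerical} evaluates an example, and Section~\ref{sec:conclusion} lists what remains open.

\section{Related Works}\label{sec:related}

One line of work lets supply functions take an arbitrary form \cite{KM}. On networks, it provides equilibrium conditions \cite{Wilson} and explicit equilibria for symmetric radial systems \cite{HP}. A second line restricts the bids to a parametric family. Tight efficiency bounds of this kind were first proved for markets without a network \cite{JT,XLL}. With affine bids and nodal prices, the game in which suppliers anticipate the dispatch is a standard computational model \cite{HMP,HuRalph}. Under nodal pricing, pure equilibria may fail to exist and may be arbitrarily inefficient \cite{TJ}. Fixed-slope bids are also used in \cite{CZLW}, where an added price regulation rule gives asymptotic efficiency for single-bus prosumers.

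The works closest to ours are \cite{XBW} and \cite{LB}. In \cite{XBW}, each supplier has one generator, all suppliers receive one price, and the line limits constrain their bids jointly. Lin and Bitar \cite{LB} use nodal prices, assume that no supplier is pivotal at its own bus, and let the ISO move simultaneously with the suppliers. They leave both multi-bus ownership and the sequential game unresolved. We treat these two features together, and we do not require a rival at the same bus. Our bid family differs from theirs, so our bounds do not contain theirs as special cases.

Several ingredients are borrowed. The space of nodal prices that a congestion pattern allows was studied in \cite{CGD}. The price impact of a firm under a fixed pattern underlies the market power measures of \cite{XB,LBH}. Using small deviations to control mixed and correlated equilibria is the local smoothness method of \cite{RS}. The partition in Theorem~\ref{thm:known} is that of Marcus, Spielman and Srivastava \cite{MSS}; our contribution there is the reduction in both directions. Random paving goes back to \cite{BT}, and we analyze it by symmetrization and contraction \cite{LT} with a quadratic offset, as in \cite{LRS}.

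\section{System Model}\label{sec:model}

The grid is a connected graph $(\mathcal N,\cE)$ with at least one line. Each line $e$ has a positive admittance and a flow limit $f_e\in(0,\infty]$. There are finitely many generators, indexed by $n$, and a bus may have any number of them. The net load $d\in\R^{\mathcal N}$ is inelastic. It may be random, with finitely many possible values.

Under the DC model, a supply profile $s$ is feasible if
\begin{equation}\label{eq:feasible}
\textstyle\sum_n s_n=\sum_{j\in\mathcal N}d_j,\qquad -f\le A_g s+A_\ell d\le f,
\end{equation}
where $A_g$ and $A_\ell$ are the shift-factor matrices. We assume that a feasible profile exists for each possible load. A line is \emph{congested} if its flow is at a limit.

\begin{assumption}\label{ass:cost}
Generator $n$ has cost $c_n(s_n)=a_ns_n+s_n^2/(2\beta_n)$ for $s_n\in\R$, with intercept $a_n\in\R$ and slope $\beta_n>0$.
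\end{assumption}

Thus supplies have no bounds or sign constraints of their own. Proposition~\ref{prop:general} treats general convex costs and generator limits.

An \emph{ownership} is a family of disjoint nonempty sets of generators, called \emph{suppliers}. A generator that belongs to no supplier is \emph{regulated}, meaning that it bids its true cost. The set of regulated generators may be empty.

\subsection{Benchmark - Social Optimum}
For each load, let $s^*$ minimize $\sum_n c_n(s_n)$ subject to \eqref{eq:feasible}. Define
\begin{equation}\label{eq:Q}
Q=\E\sum_n\frac{(s_n^*)^2}{2\beta_n}.
\end{equation}
Under Assumption~\ref{ass:cost}, this is the expected total profit of the generators when all bids are truthful. We call it the \emph{competitive producer surplus}.

\subsection{Nodal Pricing and Supply Function Bidding}
Before the load is realized, each supplier submits for each of its generators the supply function
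\[
S_n(\pi,w_n)=\beta_n(\pi-w_n).
\]
The action $w_n$ lies in a closed interval $W_n$ that contains $a_n$. Taking $W_n=\R$ leaves the bid unrestricted. Regulated generators have $w_n=a_n$.

The ISO minimizes $\sum_n[w_ns_n+s_n^2/(2\beta_n)]$ subject to \eqref{eq:feasible}. The solution $s$ is unique, and the nodal price at generator $n$ is $\pi_n=w_n+s_n/\beta_n$. Supplier $F$ earns $\sum_{n\in F}[\pi_ns_n-c_n(s_n)]$. We call $w_n-a_n$ the \emph{markup} and $\pi_n-a_n$ the \emph{price margin} of generator $n$.

\begin{definition}
An SFE is a random action profile $w$, independent of the load and with finite second moments, such that no supplier can increase its expected profit by replacing its bids with a function of those bids.
\end{definition}

This covers pure and mixed Nash equilibria as well as correlated equilibria. After any deviation, the ISO recomputes the dispatch and the prices.

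\section{Efficiency Loss at SFE}\label{sec:loss}

\subsection{Existence of Equilibrium}

\begin{proposition}\label{prop:exist}
If all the intervals $W_n$ are bounded, an SFE exists.
\end{proposition}
\begin{IEEEproof}See Appendix~\ref{app:upper}.\end{IEEEproof}

The equilibrium may be mixed, and we make no claim of uniqueness.

\subsection{Analysis of Efficiency Loss}

\begin{definition}
The efficiency loss of an SFE is $\Delta=\E\sum_n[c_n(s_n)-c_n(s_n^*)]$.
\end{definition}

We compare $\Delta$ with $Q$, because neither changes when a constant is added to all intercepts and bids. If all $a_n$ and $s_n^*$ are nonnegative, the optimal cost is at least $Q$. In that case the \emph{price of anarchy (PoA)}, the ratio of equilibrium cost to optimal cost, is at most $1+\Delta/Q$.

\subsubsection{Preliminaries on Network Shares}

\begin{definition}[Network Share]
For $\cM\subseteq\cE$, the \emph{price space} $\mathcal P(\cM)$ is the span of the all-ones vector and the rows of $A_g$ indexed by $\cM$. The network share of a set $F$ of generators is
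\[
\sigma_F(\cM)=\max_{0\ne v\in\mathcal P(\cM)}\frac{\sum_{n\in F}\beta_nv_n^2}{\sum_n\beta_nv_n^2}.
\]
We write $\sigma(\cM)$ for the largest network share of a supplier.
\end{definition}

The price space contains every price movement that congestion on $\cM$ can support. The network share is the largest fraction of the market's response to such a movement that $F$ controls. It is the top eigenvalue of a matrix of order at most $|\cM|+1$. It does not depend on the loads or the intercepts, and it cannot decrease when $\cM$ grows.

\begin{example}[Radial Networks]\label{ex:radial}
Deleting $\cM$ from a tree splits it into \emph{zones}. Up to sign and an additive constant, the shift factors of a line are the indicator of one of its sides. Hence $\mathcal P(\cM)$ consists of the vectors that are constant on each zone. The network share of $F$ is its largest share of the total slope in any zone.
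\end{example}

\begin{example}[A Ring]\label{ex:ring}
Place identical generators at buses $1,\dots,N$ of a ring of identical lines. Let $\cM$ contain only the line between buses $N$ and $1$. Then $\mathcal P(\cM)$ consists of the affine functions of the bus index. There are no zones, but generators near the line count for more than distant ones. We return to this example in Section~\ref{sec:numerical}.
\end{example}

\subsubsection{Analytical Upper Bound}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass:cost}, consider an SFE whose congested lines lie in $\cM$ almost surely. If $\sigma=\sigma(\cM)<1$, then
\[
\Delta\le\frac{\sigma^2}{1-\sigma^2}\,Q.
\]
If also all $a_n$ and $s_n^*$ are nonnegative and the optimal cost is positive, the PoA is at most $1/(1-\sigma^2)$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:upper}.\end{IEEEproof}

Before the market runs, one may take $\cM$ to be the lines with finite limits. For a given equilibrium, only the lines that congest with positive probability matter.

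For pure equilibria with a known load, the assumptions on costs and bids can be weakened considerably.

\begin{proposition}\label{prop:general}
Let the load be deterministic and let no generator be regulated. Let $\cM$ be the set of lines with finite limits, and suppose $\sigma=\sigma(\cM)<1$. Allow as bids all continuous $S_n:\R\to\R$ for which $S_n(\pi)-\beta_n\pi$ is nondecreasing. Let each $c_n$ be any convex function, possibly $+\infty$ outside the generator's limits, and assume that a social optimum of finite cost exists. With $Q$ given by \eqref{eq:Q}, every pure Nash equilibrium satisfies
\[
\Delta\le\frac{\sigma}{2(1-\sigma)}\,Q.
\]
If each $c_n(s)-s^2/(2\beta_n)$ is convex, the factor improves to $\sigma^2/(1-\sigma^2)$.
\end{proposition}
\begin{IEEEproof}See Appendix~\ref{app:general}.\end{IEEEproof}

Here the ISO still imposes only \eqref{eq:feasible}, and each supplier stays within its limits through its own bids. Nonnegativity of supply is obtained in a similar way in \cite{JT,LB}.

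\subsubsection{Tightness}

\begin{theorem}\label{thm:tight}
Fix any graph, admittances, flow limits, slopes and ownership. Let $\cM$ be the set of lines with finite limits, suppose $0<\sigma=\sigma(\cM)<1$, and let the suppliers' intercept bids be unrestricted. Then there are costs as in Assumption~\ref{ass:cost}, a deterministic load and a pure SFE with $Q>0$ and
\[
\Delta=\frac{\sigma^2}{1+\sigma-\sigma^2}\,Q .
\]
If $\sigma<1/2$, there is also an instance with $\Delta\ge\sigma^2Q/7>0$ in which all equilibrium and optimal supplies are nonnegative.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:tight}.\end{IEEEproof}

So the worst value of $\Delta/Q$ is $\sigma^2(1+O(\sigma))$ as $\sigma\to0$, uniformly over networks and ownerships. To leading order, topology, admittances and ownership matter only through $\sigma$. The tightness concerns $\Delta/Q$; we do not claim it for the cost ratio with nonnegative intercepts.

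\section{Design of Ownership}\label{sec:design}

We now divide the unregulated generators among at most $m$ suppliers. A generator cannot be split.

\subsection{When the Lines That Can Congest Are Known}

On a radial network, it is enough to divide each zone evenly. On a meshed network, every vector in the price space acts as a market of its own, and one partition has to divide all of them evenly.

\begin{theorem}\label{thm:known}
Fix any network, slopes and set of lines $\cM$.
\begin{enumerate}
\item Let $\delta$ be the largest network share of a single unregulated generator. For every $m$, there is an ownership by at most $m$ suppliers with
\[
\sigma(\cM)\le\Big(\frac1{\sqrt m}+\sqrt\delta\Big)^2 .
\]
If no generator is regulated, every such ownership has $\sigma(\cM)\ge\max\{1/m,\delta\}$, so the bound is optimal within a factor of four.
\item For every $m\ge5$, one can regulate fewer than $m(|\cM|+1)$ generators and divide the rest among at most $m$ suppliers so that $\sigma(\cM)\le4/m$. Under Assumption~\ref{ass:cost}, every SFE whose congested lines lie in $\cM$ then has $\Delta\le16Q/(m^2-16)$.
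\end{enumerate}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:known}.\end{IEEEproof}

Giving every generator its own supplier, as in \cite{XBW}, yields $\sigma=\delta$. The theorem says that $\lceil1/\delta\rceil$ suppliers achieve $4\delta$, however large the grid is.

Random assignment does not achieve this. Take a radial network with $z$ zones of $k$ identical generators each, so that $\delta=1/k$. The probability that no zone goes to a single supplier is $(1-m^{1-k})^z$, which tends to zero as $z$ grows. In fact, power networks have no special structure that makes the problem easier than general paving.

\begin{proposition}\label{prop:universal}
Let $\Pi$ be a real $N\times N$ orthogonal projection with nonzero diagonal entries. There are a network with $N$ generators, slopes and a set $\cM$ such that, for every nonempty $F$, the share $\sigma_F(\cM)$ is the operator norm of the $F\times F$ block of $\Pi$.
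\end{proposition}
\begin{IEEEproof}See Appendix~\ref{app:known}.\end{IEEEproof}

Consider the assertion that some universal $m$, $\delta>0$ and $\sigma_0<1$ allow every market with single-generator shares at most $\delta$ to be divided among $m$ suppliers with $\sigma\le\sigma_0$. By Proposition~\ref{prop:universal}, it is the paving assertion for real projections with small diagonal. This is the real case of Weaver's form of the Kadison--Singer problem \cite{Weaver}.

\subsection{When Any Line Can Congest}

An ownership lasts for years, while the bottlenecks of a grid move. We therefore ask for one ownership that works whichever lines congest. Write $\beta_\Sigma=\sum_n\beta_n$ and $\bar\beta=\max_n\beta_n$. For an SFE with $r$ congested lines in expectation, put
\[
\rho=(r+1)\,\bar\beta/\beta_\Sigma .
\]
With $N$ generators of equal slope, $\rho=(r+1)/N$.

A single generator may now be a local monopolist, so we need a bound on prices. Call an SFE \emph{$P$-bounded} if $|w_n-a_n|\le P$ and $|\pi_n-a_n|\le P$ almost surely for every unregulated $n$. We normalize the loss by $P^2\beta_\Sigma$, which is twice the total profit of price-taking generators at margin $P$.

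\begin{theorem}\label{thm:unknown}
Fix a graph, admittances, slopes and $m\ge2$, and let $\ell=\ln(3|\cE|)$. There is an ownership by at most $m$ suppliers such that, for all flow limits, loads and costs as in Assumption~\ref{ass:cost}, every $P$-bounded SFE satisfies
\begin{equation}\label{eq:mesh}
\frac{\Delta}{P^2\beta_\Sigma}\le\frac2{m^2}+4\sqrt{\frac{\rho\ell}{m}}+32\rho\ell .
\end{equation}
A uniformly random assignment has this property with probability greater than $1-1/|\cE|$. If the graph is a tree, there is an explicit ownership for which the bound is
\begin{equation}\label{eq:radial}
\frac{\Delta}{P^2\beta_\Sigma}\le\frac1{m^2}+4\rho .
\end{equation}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:unknown}.\end{IEEEproof}

Apart from constants and logarithms, the middle term of \eqref{eq:mesh} is the largest when $m^{-3}<\rho<m^{-1}$. It cannot be dropped.

\begin{theorem}\label{thm:mesh}
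There is a constant $c>0$ with the following property. Let $2\le m\le r$ be integers, and let $N\ge16mr$ be a power of two. There is a network with at most $N^4$ lines, $N$ unregulated generators and $N$ regulated generators, all of slope one, such that the following holds. For \emph{every} ownership by at most $m$ suppliers, there are flow limits, a deterministic load and intercepts for which the game with $W_n=[a_n-1,a_n+1]$ has a pure $3$-bounded SFE with nonnegative supplies, at most $r$ congested lines, and
\[
\Delta\ge c\sqrt{Nr/m}.
\]
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:mesh}.\end{IEEEproof}

After normalization, this is of order $\sqrt{\rho/m}$. For instance, let $m\ge16$, $N\ge m^3$ and $r=\lfloor N/m^2\rfloor$. Every radial network then admits an ownership with normalized loss $O(m^{-2})$. On the network of Theorem~\ref{thm:mesh}, every ownership can lose $\Omega(m^{-3/2})$.

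The cause is the effect described in \cite{CHH}. Each congested line gives a few generators a small influence on the prices everywhere. Their owners distort those bids heavily, because the influence applies to their whole fleets.

\section{Numerical Example}\label{sec:numerical}

We evaluate the bounds in closed form for the ring of Example~\ref{ex:ring}, in the limit $N\to\infty$. The functions $1$ and $\sqrt3(2u-1)$ of the position $u\in[0,1]$ form an orthonormal basis of the price space.

Suppose first that each supplier owns an arc of length $h=1/m$. The Gram matrix of the basis on an arc has determinant $h^4$. Its trace is largest next to the limited line, where it equals $T=4h-6h^2+4h^3$. Hence $\sigma=(T+\sqrt{T^2-4h^4})/2$. If the generators are instead dealt out in turn around the ring, then $\sigma=1/m$.

\begin{table}[h]
\renewcommand{\arraystretch}{1.2}
\caption{Bounds of Theorems~\ref{thm:upper} and~\ref{thm:tight} on the Worst Value of $\Delta/Q$ in a Large Ring}
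\label{tab:ring}
\centering
\begin{tabular}{c|c|c|c|c}
\hline
$m$ & $\sigma$, arcs & Loss, arcs & $\sigma$, in turn & Loss, in turn\\
\hline
5 & 0.589 & 28.0\%--53.2\% & 0.20 & 3.4\%--4.2\%\\
10 & 0.344 & 9.6\%--13.4\% & 0.10 & 0.92\%--1.01\%\\
20 & 0.185 & 3.0\%--3.6\% & 0.05 & 0.24\%--0.25\%\\
\hline
\end{tabular}
\end{table}

The two ownerships in Table~\ref{tab:ring} have identical conventional market shares. A single limited line makes their worst-case losses differ by a factor of about ten.

\section{Conclusion}\label{sec:conclusion}

For quadratic costs and fixed-slope bids, the largest network share determines the worst-case efficiency loss to leading order when that share is small, whatever the topology and ownership. When the bottlenecks are known and single generators have small shares, a fixed number of suppliers is enough on a grid of any size. When the bottlenecks are unknown, meshed networks can incur a square-root term that radial networks avoid.

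Apart from Proposition~\ref{prop:general}, we have not treated strategic slopes, and none of our results covers generator limits enforced by the ISO. The networks in Theorem~\ref{thm:mesh} are dense. We do not know whether its bound holds on planar networks or on the weakly cyclic networks of \cite{XBW}.

\appendices

\section{Proof of Proposition~\ref{prop:exist} and Theorem~\ref{thm:upper}}\label{app:upper}

\subsection{Preparation}
All the appendices use the variables
\[
x_n=\frac{s_n}{\sqrt{\beta_n}},\quad y_n=\sqrt{\beta_n}\,\pi_n,\quad \alpha_n=\sqrt{\beta_n}\,a_n,\quad \nu_n=\sqrt{\beta_n}\,(w_n-a_n),\quad p=y-\alpha .
\]
We write $|u|$ for the Euclidean norm and $\|u\|=(\E|u|^2)^{1/2}$. The vector $u_F$ is $u$ with its entries outside $F$ set to zero. The total cost is $\alpha\cdot x+|x|^2/2$, and $Q=\|x^*\|^2/2$. Since $x=p-\nu$, supplier $F$ earns
\begin{equation}\label{eq:profit}
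p_F\cdot x_F-\tfrac12|x_F|^2=\tfrac12\big(|p_F|^2-|\nu_F|^2\big).
\end{equation}

For $\cC\subseteq\cE$, let $V_\cC=\{(\sqrt{\beta_n}v_n)_n:v\in\mathcal P(\cC)\}$, and let $\Pi_\cC$ be the orthogonal projection onto $V_\cC$. Then $\sigma_F(\cC)$ is the squared norm of the map $g\mapsto g_F$ on $V_\cC$, and also of its adjoint. It is therefore the top eigenvalue of the $F\times F$ block of $\Pi_\cC$, and
\begin{equation}\label{eq:share}
|g_F|^2\le\sigma_F(\cC)|g|^2\quad(g\in V_\cC),\qquad |\Pi_\cC u_F|^2\le\sigma_F(\cC)|u_F|^2 .
\end{equation}

Fix a load, and let $X$ be the polyhedron \eqref{eq:feasible} in the variable $x$. The market outcome is characterized by
\begin{equation}\label{eq:vi}
x\in X,\qquad y=x+\alpha+\nu,\qquad y\cdot(x'-x)\ge0\quad\text{for all }x'\in X .
\end{equation}
In particular, $y\in V_\cC$, where $\cC$ is the set of lines congested at $x$.

Suppose that $\nu$ changes by $h$ and $y$ changes by $g$, so that $x$ changes by $g-h$. Adding the inequalities \eqref{eq:vi} for the two outcomes gives
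\begin{equation}\label{eq:mono}
|g|^2\le g\cdot h,\qquad\text{and hence}\qquad |g|\le|h| .
\end{equation}
The profits are thus continuous in the bids. With compact action sets, Glicksberg's theorem \cite{Glicksberg} gives a mixed Nash equilibrium. This proves Proposition~\ref{prop:exist}.

\subsection{Two Inequalities at Equilibrium}

\begin{lemma}\label{lem:master}
Consider any SFE, and let $\cC$ be its random set of congested lines. Every supplier $F$ satisfies
\begin{equation}\label{eq:foc}
\|\nu_F\|^2\le\E\max_{\cC'\subseteq\cC}\ \nu_F\cdot\Pi_{\cC'}p_F\le\E\big[\,|\Pi_\cC\nu_F|\,|\Pi_\cC p_F|\,\big].
\end{equation}
Moreover,
\begin{equation}\label{eq:gap}
2\Delta\le\|\nu\|^2-\|p-x^*\|^2 .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $F$ replace $\nu_F$ with $(1-t)\nu_F$, where $0<t<1$. This is allowed because $a_n\in W_n$. Denote the new outcome by $(x(t),y(t))$, and put $g(t)=y-y(t)$. By \eqref{eq:profit}, the profit of $F$ changes by
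\[
(t-t^2/2)|\nu_F|^2-g(t)\cdot p_F+\tfrac12|g(t)_F|^2 .
\]
The expected change is at most zero, so
\begin{equation}\label{eq:dev}
(1-t/2)\|\nu_F\|^2\le\E\big[g(t)\cdot p_F/t\big].
\end{equation}

Fix a realization of the bids and the load. The set of inequalities tight at $x(t)$ takes finitely many values. Hence, for all sufficiently small $t$, this set also occurs along a sequence $t_i\to0$. Let $\cC'$ be its set of lines. By continuity, the same inequalities are tight at $x$. Thus $\cC'\subseteq\cC$, and $x-x(t)$ is orthogonal to $V_{\cC'}$. Also $y=\lim y(t_i)\in V_{\cC'}$, so $g(t)\in V_{\cC'}$. Since $t\nu_F=g(t)-(x-x(t))$, we obtain $g(t)=t\,\Pi_{\cC'}\nu_F$.

By \eqref{eq:mono}, the integrand in \eqref{eq:dev} is bounded by $|\nu_F||p_F|$, which is integrable. The reverse Fatou lemma gives the first inequality in \eqref{eq:foc}. The second follows from the Cauchy--Schwarz inequality and $V_{\cC'}\subseteq V_\cC$.

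Finally, let $z=x^*-x$. The gradient of the total cost at $x$ is $\alpha+x=y-\nu$, and $\nu-z=p-x^*$. So the cost at $x$ exceeds the cost at $x^*$ by
\begin{equation}\label{eq:exact}
-y\cdot z+\nu\cdot z-\tfrac12|z|^2=-y\cdot z+\tfrac12\big(|\nu|^2-|p-x^*|^2\big).
\end{equation}
Since $y\cdot z\ge0$ by \eqref{eq:vi}, this proves \eqref{eq:gap}.
\end{IEEEproof}

\subsection{The Upper Bound}
If $\cC\subseteq\cM$ almost surely, then \eqref{eq:share} and \eqref{eq:foc} give $\|\nu_F\|\le\sigma\|p_F\|$. Regulated generators have zero markup, so $\|\nu\|\le\sigma\|p\|$. With $q=\|p-x^*\|$, inequality \eqref{eq:gap} yields
\[
2\Delta\le\sigma^2(\|x^*\|+q)^2-q^2\le\frac{\sigma^2}{1-\sigma^2}\|x^*\|^2,
\]
where the last step maximizes over $q$. This proves Theorem~\ref{thm:upper}.

\section{Proof of Proposition~\ref{prop:general}}\label{app:general}

Each allowed bid is an increasing bijection of $\R$. Its reported cost is therefore differentiable, strictly convex and superlinear. The outcome is unique. It is characterized by $x\in X$, the inequality in \eqref{eq:vi}, and the requirement that $y_n$ be the reported marginal cost at $x_n$.

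Put $\lambda=\sigma/(1-\sigma)$ and $z=x^*-x$. Fix a supplier $F$.

\emph{Step 1: $F$ can obtain any output $x'_F$.} Since $\sigma<1$, no nonzero vector of $V_\cM$ is supported on $F$. Hence $\Pi_\cM$ maps the vectors supported outside $F$ onto $V_\cM$. The rivals can thus offset any change in the output of $F$, so $x'_F$ extends to a point of $X$.

Choose the extension $x'$ with the least reported cost for the rivals. Its Lagrange multipliers give $y'\in V_\cM$ that agrees with the rivals' reported marginal costs and satisfies $y'\cdot(x''-x')\ge0$ on $X$. If $F$ submits the affine bids of slope $\beta_n$ through $(x'_n,y'_n)$, the outcome is $(x',y')$. In particular, the cost of $F$ at equilibrium is finite.

\emph{Step 2: The price change is small.} Take $x'_F=x_F+tz_F$ with $0<t<1$. Put $g=y-y'$ and $\gamma=g_F/t$. The two variational inequalities give $g\cdot(x'-x)\ge0$. The slope condition gives $g_n(x_n-x'_n)\ge g_n^2$ for $n\notin F$. Using \eqref{eq:share},
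\[
t\,g_F\cdot z_F\ge|g|^2-|g_F|^2\ge|g_F|^2/\lambda .
\]
Thus $\gamma\cdot z_F\ge|\gamma|^2/\lambda$ and $|z_F|\ge|\gamma|/\lambda$.

\emph{Step 3: The deviation is not profitable.} Let $C_F$ be the cost of $F$. Let $\mu=1$ if every $c_n(s)-s^2/(2\beta_n)$ is convex, and $\mu=0$ otherwise. The revenue of $F$ changes by $t\,y\cdot z_F-t\,\gamma\cdot(x^*-(1-t)z)$. Its cost changes by at most $t[C_F(x^*)-C_F(x)]-\mu t(1-t)|z_F|^2/2$. The equilibrium condition therefore gives
\begin{align*}
C_F(x)-C_F(x^*)+y\cdot z_F
&\le\gamma\cdot x^*_F-(1-t)\big(\gamma\cdot z_F+\tfrac\mu2|z_F|^2\big)\\
&\le|\gamma||x_F^*|-(1-t)\frac{2\lambda+\mu}{2\lambda^2}|\gamma|^2
\le\frac{\lambda^2|x_F^*|^2}{2(1-t)(2\lambda+\mu)} .
\end{align*}
Let $t\to0$, sum over $F$, and use $y\cdot z\ge0$. We obtain $\Delta\le\lambda^2Q/(2\lambda+\mu)$. The values $\mu=0$ and $\mu=1$ give the two stated bounds.

\section{Proof of Theorem~\ref{thm:tight}}\label{app:tight}

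\subsection{Constructing Equilibria}

\begin{lemma}\label{lem:construct}
Let $\cM$ be the set of lines with finite limits. Write $\Pi=\Pi_\cM$ and suppose $\sigma=\sigma(\cM)<1$. For each unregulated $n$, let $\nu_n$ be allowed to range over a closed interval $J_n$ containing zero. Given any vector $p$, define $\nu_n$ for $n$ in supplier $F$ as the point of $J_n$ nearest to $(\Pi p_F)_n$. Put $\nu_n=0$ for regulated $n$. Then there are intercepts and a deterministic load for which $\nu$ is a pure SFE with margins $p$ and
\[
x=p-\nu,\qquad x^*=p-\Pi\nu,\qquad \Delta=\tfrac12|(I-\Pi)\nu|^2 .
\]
\end{lemma}

\begin{IEEEproof}
The feasible set $X_0$ at zero load is the sum of $V_\cM^\perp$ and a nonempty polytope in $V_\cM$. Let $x^0$ be a vertex of that polytope. The cone
\[
K=\{y\in V_\cM:\ y\cdot(x'-x^0)\ge0\text{ for all }x'\in X_0\}
\]
has nonempty interior in $V_\cM$. For any $R$, it therefore contains a ball of $V_\cM$ of radius $R$. Let $y$ be the center of such a ball, with $R>|\nu|$ to be fixed below.

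Put $x=p-\nu$ and $\alpha=y-p$. For each $n$, place the load $\sqrt{\beta_n}(x_n-x_n^0)$ at the bus of generator $n$. Then $X=X_0+x-x^0$. By \eqref{eq:vi}, whenever $|h|\le R$, the markups $\nu+h$ give the outcome
\begin{equation}\label{eq:local}
\big(x-(I-\Pi)h,\ y+\Pi h\big).
\end{equation}

Let $h$ be a deviation of $F$. For $|h|\le R$, twice its profit is $|(p+\Pi h)_F|^2-|\nu_F+h|^2$. This is concave in $h$, and its partial derivatives at zero are $2[(\Pi p_F)_n-\nu_n]$. By the definition of $\nu$, the point $h=0$ is optimal among these deviations.

For $|h|>R$, let $g\in V_\cM$ be the price change. Inequalities \eqref{eq:share} and \eqref{eq:mono} give $|g|^2\le|g_F||h|\le\sqrt\sigma|g||h|$, and hence $|g_F|\le\sigma|h|$. Twice the profit is then at most $(|p|+\sigma|h|)^2-(|h|-|\nu|)^2$. This bound does not involve $y$ and tends to $-\infty$ with $|h|$. So for large $R$, no deviation is profitable.

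Taking $h=-\nu$ in \eqref{eq:local} gives $x^*$. The formula for $\Delta$ follows from \eqref{eq:exact}, because $y$ is orthogonal to $x^*-x=(I-\Pi)\nu$.
\end{IEEEproof}

\subsection{Tightness of the Upper Bound}
Take $J_n=\R$. Let $F$ have share $\sigma$, and let $e$ be a unit vector supported on $F$ with $(\Pi e)_F=\sigma e$. Then $|\Pi e|^2=\sigma$. Lemma~\ref{lem:construct} with $p=e$ gives $\nu=\sigma e$ and
\[
2\Delta=\sigma^2(1-\sigma),\qquad 2Q=|e-\sigma\Pi e|^2=1-2\sigma^2+\sigma^3=(1-\sigma)(1+\sigma-\sigma^2).
\]
This proves the first claim.

Now let $\sigma<1/2$, so that $\lambda=\sigma/(1-\sigma)<1$. Let $D$ be the matrix that agrees with $\Pi$ on the diagonal block of each supplier and is zero elsewhere. Put $T=(I-\Pi)D(I-D)^{-1}$, whose norm is at most $\lambda$. For any $x$, Lemma~\ref{lem:construct} with $p=(I-D)^{-1}x$ gives an equilibrium with supply $x$, optimum $x+Tx$ and $2\Delta=|Tx|^2$.

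We have $|Te|=\lambda\sqrt{1-\sigma}$. Write $e=e^+-e^-$ in positive and negative parts, so that $|e^+|+|e^-|\le\sqrt2$. Some nonzero $u\in\{e^+,e^-\}$ then satisfies
\[
|Tu|\ge\lambda\sqrt{(1-\sigma)/2}\,|u|\ge\lambda|u|/2 .
\]
The map $x\mapsto u+(Tx)^-$ is a contraction. Let $x$ be its fixed point, and put $z=Tx$. Both $x=u+z^-$ and $x^*=u+z^+$ are nonnegative. From $|z|\ge|Tu|-\lambda|z|$ we get $|z|\ge\sigma|u|/2$. Hence $|x^*|\le(1+2/\sigma)|z|$, and $\Delta/Q\ge\sigma^2/(2+\sigma)^2\ge\sigma^2/7$.

\section{Proof of Theorem~\ref{thm:known} and Proposition~\ref{prop:universal}}\label{app:known}

\subsection{From Paving to Ownership}
We use \cite[Corollary~1.5]{MSS}, which states the following. If vectors $u_i$ satisfy $\sum_iu_iu_i^*=I$ and $|u_i|^2\le\delta$, then for every $m$ their indices can be partitioned into $m$ sets such that the sum of $u_iu_i^*$ over each set has norm at most $(1/\sqrt m+\sqrt\delta)^2$.

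Let $u_n$ be the rows of a matrix whose columns are an orthonormal basis of $V_\cM$. Then $\sum_nu_nu_n^{\mathsf T}=I$, and $\sigma_F(\cM)$ is the norm of $\sum_{n\in F}u_nu_n^{\mathsf T}$. In particular, $|u_n|^2$ is the share of generator $n$. Replace the vector of each regulated generator by $k$ copies of $u_n/\sqrt k$, with $k\ge1/\delta$. Apply the quoted result and discard the copies. This gives the upper bound in part 1.

For the lower bound, a supplier's share is at least that of each of its generators. The all-ones price vector shows that some supplier has share at least $1/m$.

For part 2, note that $\sum_n|u_n|^2=\dim V_\cM\le|\cM|+1$. So fewer than $m(|\cM|+1)$ generators have a share above $1/m$. Regulate these, and apply part 1 and Theorem~\ref{thm:upper}.

\subsection{From Ownership to Paving}

\begin{lemma}\label{lem:realize}
For any $q^1,\dots,q^J\in\R^N$, there is a network with $N$ generator buses, $N(J+1)+J(J+1)/2$ lines, and distinguished lines $e_1,\dots,e_J$ with the following property. On the generator buses, the shift factors of $e_j$ equal a nonzero multiple of $q^j$ plus a constant.
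\end{lemma}

\begin{IEEEproof}
Add hub buses $0,\dots,J$. Join generator bus $n$ to hub $j$ by a line of admittance $\gamma_{nj}$, where
\[
\gamma_{n0}=\frac{1-\eta\sum_jq_n^j}{J+1},\qquad \gamma_{nj}=\gamma_{n0}+\eta q_n^j\quad(j\ge1).
\]
For small $\eta>0$ these are positive, and $\sum_{j=0}^J\gamma_{nj}=1$. Join each pair of hubs $i,l$ by a line of admittance $N-\sum_n\gamma_{ni}\gamma_{nl}>0$. Let $e_j$ be the line between hubs $j$ and $0$.

Assign the angle $\theta=1$ to hub $j$, $-1$ to hub $0$, and $0$ to the other hubs. Assign to generator bus $n$ the angle $\sum_l\gamma_{nl}\theta_l=\eta q_n^j$. The injection at each generator bus is then zero. The injection at hub $i$ is
\[
\sum_l\Big(N-\sum_n\gamma_{ni}\gamma_{nl}\Big)(\theta_i-\theta_l)+\sum_n\gamma_{ni}\sum_l\gamma_{nl}(\theta_i-\theta_l)=N(J+1)\theta_i .
\]
So these angles arise from a transfer between the two ends of $e_j$. The Laplacian is symmetric, so they are proportional to the shift factors of $e_j$, up to an additive constant.
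\end{IEEEproof}

Now let $\Pi$ be as in Proposition~\ref{prop:universal}, with range $U$. No coordinate vanishes identically on $U$, so some $u\in U$ has no zero entry. Put $\beta_n=u_n^2$. Apply Lemma~\ref{lem:realize} to a basis of $U$ divided entrywise by $u$, and take $\cM=\{e_1,\dots,e_J\}$. Then $V_\cM=SU$, where $S$ is the diagonal matrix of the signs of $u$. Hence $\Pi_\cM=S\Pi S$, whose principal blocks have the same norms as those of $\Pi$.

\section{Proof of Theorem~\ref{thm:unknown}}\label{app:unknown}

\subsection{One Partition for All Congestion Patterns}

\begin{lemma}\label{lem:random}
Assign the unregulated generators independently and uniformly to $m$ suppliers. With probability greater than $1-1/|\cE|$, the following holds for every $\cC\subseteq\cE$ and every vector $u$:
\begin{equation}\label{eq:uniform}
\sum_F|\Pi_\cC u_F|^2\le\frac2m|u|^2+32(|\cC|+1)\,\ell\,\max_nu_n^2 .
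\end{equation}
\end{lemma}

\begin{IEEEproof}
Fix $\cC$, and let $\varphi(n)$ be the owner of $n$. Sums over $n$ run over the unregulated generators. Define $\psi(t)=\max_{|a|\le1}(2ta-2a^2/m)$. This function is $2$-Lipschitz, with $\psi(0)=0$ and $\psi(t)\le mt^2/2$.

Let $g=(g^1,\dots,g^m)$ range over $V_\cC^m$, with $|g|^2=\sum_F|g^F|^2$. We have $|\Pi_\cC u_F|^2=\max_{g^F}(2g^F\cdot u_F-|g^F|^2)$. So every $u$ with entries in $[-1,1]$ satisfies
\[
\sum_F|\Pi_\cC u_F|^2-\frac2m|u|^2\le Z:=\sup_g\Big[\sum_n\psi\big(g_n^{\varphi(n)}\big)-|g|^2\Big].
\]

\emph{Step 1: Symmetrization.} Let $\Phi(t)=e^{t/32}$. Let $\varphi'$ be an independent copy of $\varphi$, and let $\varepsilon_n$ be independent random signs. For fixed $g$, we have $\E\sum_n\psi(g_n^{\varphi'(n)})\le|g|^2/2$. Jensen's inequality, followed by exchanging $\varphi(n)$ and $\varphi'(n)$ when $\varepsilon_n=-1$, gives
\begin{align*}
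\E\Phi(Z)&\le\E\Phi\Big(\sup_g\Big[\sum_n\varepsilon_n\big(\psi(g_n^{\varphi(n)})-\psi(g_n^{\varphi'(n)})\big)-\tfrac12|g|^2\Big]\Big)\\
&\le\E\Phi\Big(\sup_g\Big[2\sum_n\varepsilon_n\psi(g_n^{\varphi(n)})-\tfrac12|g|^2\Big]\Big).
\end{align*}
The second step uses the convexity of $\Phi$: the first supremum is at most the average of two suprema, each distributed as the second.

\emph{Step 2: Contraction.} We may replace $2\psi(t)$ by $4t$, one index at a time. To see this, condition on $\varphi$ and the other signs. Write $t=g_n^{\varphi(n)}$, and collect the remaining terms in $A(g)$. Compare the pair of numbers $\sup_g[A\pm2\psi(t)]$ with the pair $\sup_g[A\pm4t]$. The first pair has no larger maximum, because $|2\psi(t)|\le4|t|$. It has no larger sum, because $2\psi(t)-2\psi(t')\le4|t-t'|$. As $\Phi$ is convex and increasing, its sum over the first pair is at most its sum over the second. Therefore
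\[
\E\Phi(Z)\le\E\Phi\Big(8\sum_F|\Pi_\cC\varepsilon_F|^2\Big)=\E\exp(\varepsilon^{\mathsf T}D\varepsilon/4).
\]
Here $D$ consists of the suppliers' diagonal blocks of $\Pi_\cC$. Its eigenvalues lie in $[0,1]$, and its trace is at most $|\cC|+1$.

\emph{Step 3: Union bound.} Condition on $\varphi$, and let $\xi$ be a standard Gaussian vector. Using $\cosh t\le e^{t^2/2}$ and $1-t/2\ge2^{-t}$ on $[0,1]$,
\[
\E e^{\varepsilon^{\mathsf T}D\varepsilon/4}=\E e^{\xi^{\mathsf T}D^{1/2}\varepsilon/\sqrt2}\le\E e^{\xi^{\mathsf T}D\xi/4}=\det(I-D/2)^{-1/2}\le2^{(|\cC|+1)/2}.
\]
By Markov's inequality, $Z>32(|\cC|+1)\ell$ has probability at most $(2|\cE|)^{-|\cC|-1}$. The sum of these probabilities over all $\cC$ is at most $\sqrt e/(2|\cE|)<1/|\cE|$. Scaling $u$ gives \eqref{eq:uniform}.
\end{IEEEproof}

\subsection{General Networks}
Take an ownership that satisfies \eqref{eq:uniform}, and a $P$-bounded SFE. On unregulated generators, $|\nu_n|$ and $|p_n|$ are at most $P\sqrt{\beta_n}$. Put $Y=\|\nu\|^2/(P^2\beta_\Sigma)$ and $\kappa=32\rho\ell$.

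Sum \eqref{eq:foc} over $F$ and apply the Cauchy--Schwarz inequality. Then apply \eqref{eq:uniform}, in each realization, to $\nu$ and to the unregulated part of $p$. This gives
\[
Y^2\le(2Y/m+\kappa)(2/m+\kappa).
\]
An inequality $Y^2\le aY+b$ with $a,b\ge0$ implies $Y\le a+\sqrt b$. Since $m\ge2$, we get $Y\le4/m^2+\sqrt{2\kappa/m}+2\kappa$. By \eqref{eq:gap}, $\Delta\le\|\nu\|^2/2$, and \eqref{eq:mesh} follows.

\subsection{Radial Networks}
List the generators in a depth-first order of their buses. Give each unregulated generator in turn to the supplier whose total slope is currently smallest. The suppliers' totals never differ by more than $\bar\beta$. So in any interval of the list, each supplier receives at most $2\bar\beta$ more than a fraction $1/m$ of the total slope.

Each rooted subtree is an interval of the list. Deleting $\cC$ therefore cuts the list into at most $2|\cC|+1$ intervals, each inside one zone. Consider a zone $Z$ that contains generators. Let it consist of $k_Z$ intervals and have total slope $\beta_Z$, of which $F$ owns $\beta_{FZ}$. Then $\beta_{FZ}/\beta_Z\le1/m+\min\{1,2k_Z\bar\beta/\beta_Z\}$, and so
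\begin{equation}\label{eq:zone}
\sum_F\frac{\beta_{FZ}^3}{\beta_Z^2}\le\beta_Z\max_F\Big(\frac{\beta_{FZ}}{\beta_Z}\Big)^2\le\frac{2\beta_Z}{m^2}+4k_Z\bar\beta .
\end{equation}

Let $\cC'\subseteq\cC$. By Example~\ref{ex:radial}, $|(\Pi_{\cC'}p_F)_n|\le P\sqrt{\beta_n}\,\beta_{FZ'}/\beta_{Z'}$ for $n$ in a zone $Z'$ of $\cC'$. Hence
\[
|(\Pi_{\cC'}p_F)_F|^2\le P^2\sum_{Z'}\frac{\beta_{FZ'}^3}{\beta_{Z'}^2}\le P^2\sum_Z\frac{\beta_{FZ}^3}{\beta_Z^2}=:H_F .
\]
The second step holds because each $Z'$ is a union of zones of $\cC$, and the convex homogeneous function $u^3/v^2$ is subadditive. The first inequality of \eqref{eq:foc} now gives $\|\nu_F\|^2\le\E H_F$. Summing with \eqref{eq:zone},
\[
2\Delta\le\|\nu\|^2\le P^2\big(2\beta_\Sigma/m^2+4(2r+1)\bar\beta\big),
\]
which implies \eqref{eq:radial}.

\section{Proof of Theorem~\ref{thm:mesh}}\label{app:mesh}

\subsection{The Network}
Let $k$ be the power of two with $k\le\sqrt{N/(mr)}<2k$. The hypotheses give
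\begin{equation}\label{eq:params}
k\ge4,\qquad rk\le\sqrt{Nr/m}\le N/8,\qquad k\le N/(8m).
\end{equation}
Split the $N$ generator buses into $N/k$ blocks of size $k$. Let $\eta_1,\eta_2$ be two distinct nonconstant rows of the Sylvester--Hadamard matrix of order $k$. Let $h_1,\dots,h_r$ be distinct rows of the one of order $N/k$.

Let $\zeta_i\in\R^N$ equal $\eta_1$ on block $i$ and zero elsewhere. Let $\chi_j=h_j\otimes\eta_2\in\{-1,1\}^N$. The vectors $\one$, $\zeta_i$ and $\chi_j$ are mutually orthogonal. Apply Lemma~\ref{lem:realize} to the $2rN/k\le N^2/2$ vectors
\[
\zeta_i/\sqrt k\pm\chi_j/\sqrt N .
\]
The resulting network has at most $N^4$ lines. At each generator bus, place one unregulated and one regulated generator, both of slope one.

Every price vector takes equal values on the two generators of a bus. Hence, for every $\cM$ and every ownership,
\begin{equation}\label{eq:twins}
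\sigma(\cM)\le\tfrac12,\qquad |(I-\Pi_\cM)\nu|^2\ge\tfrac12|\nu|^2
\end{equation}
whenever $\nu$ vanishes on the regulated generators.

\subsection{Choosing the Congested Lines}
Fix an ownership. Choose distinct blocks $i_1,\dots,i_r$ uniformly at random, and independent random signs $\varepsilon_j,\tau_j$ for $j\le r$. Let $\cM$ consist of the lines that correspond to
\[
v_j=\zeta_{i_j}/\sqrt k+\tau_j\chi_j/\sqrt N .
\]
Give these lines any finite positive limits, and leave the other lines unlimited. Write $\Pi=\Pi_\cM$. The vectors $(\one,\one)$ and $(v_j,v_j)$ form an orthogonal basis of $V_\cM$, with squared norms $2N$ and $4$.

For a supplier $F$, let $J_F$ be the set of $j$ for which block $i_j$ meets $F$, and let $t_F=|J_F|$. Let $F'$ be the part of $F$ outside the chosen blocks. When $t_F>0$, define
\[
u_n=\sin\Big(t_F^{-1/2}\sum_{j\in J_F}\varepsilon_j\chi_j(n)\Big)\qquad(n\in F').
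\]
Set all other entries of $u$ to zero, and put $X_{Fj}=\chi_j\cdot u_F$. For $n\in F$ in block $i_j$,
\begin{equation}\label{eq:lever}
(\Pi u_F)_n=\tau_j\frac{\zeta_{i_j}(n)X_{Fj}}{4\sqrt{kN}}+\frac{\one\cdot u_F}{2N}+\frac1{4N}\sum_{l=1}^r\chi_l(n)X_{Fl}.
\end{equation}
Only the first term depends on $\tau$.

Call $n\in F$ a \emph{lever} if $|(\Pi u_F)_n|\ge1/90$. At least $N/2$ generators belong to suppliers with $|F|\ge N/(2m)$. Fix such a generator $n$. We show that it is a lever with probability at least $rk/(24N)$.

\emph{Step 1: The blocks.} The block of $n$ is chosen with probability $rk/N$. Condition on its being block $i_j$. Put $\mu=|F|rk/N$, which is at least $2$. The expected number of generators of $F$ in the other chosen blocks is at most $\mu$. With probability at least $1/2$, this number is at most $2\mu$. In that event $t_F\le1+2\mu\le5\mu/2$, and \eqref{eq:params} gives $|F'|\ge|F|-k-2\mu\ge|F|/2$. Consequently,
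\begin{equation}\label{eq:size}
\frac{|F'|^2}{t_F}\ge\frac{|F|N}{10rk}\ge\frac{N^2}{20mrk}\ge\frac{kN}{20}.
\end{equation}

\emph{Step 2: The signs $\varepsilon$.} Fix such blocks, and write $t=t_F$. For $n'\in F'$, let $R_{n'}$ be the argument of the sine with the $j$th term removed. By the addition formula,
\[
X_{Fj}=\varepsilon_j\sin(t^{-1/2})\,S+\cos(t^{-1/2})\sum_{n'\in F'}\chi_j(n')\sin R_{n'},\qquad S=\sum_{n'\in F'}\cos R_{n'} .
\]
We have $\E\cos R_{n'}=\cos^{t-1}(t^{-1/2})\ge(1-\frac1{2t})^{t-1}\ge\frac12$. Since $S\le|F'|$, it follows that $S\ge|F'|/4$ with probability at least $1/3$.

Neither $S$ nor the second term depends on $\varepsilon_j$. So one of the two values of $\varepsilon_j$ gives $|X_{Fj}|\ge\sin(t^{-1/2})S$. Also $\sin(t^{-1/2})\ge\frac45t^{-1/2}$. With probability at least $1/6$, we therefore have $|X_{Fj}|\ge|F'|/(5\sqrt t)$.

\emph{Step 3: The sign $\tau_j$.} In that event, \eqref{eq:size} shows that the first term of \eqref{eq:lever} has absolute value at least $1/(20\sqrt{20})>1/90$. So at least one value of $\tau_j$ makes $n$ a lever.

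Multiplying the probabilities gives $rk/(24N)$. Hence some realization has at least $rk/48$ levers, and we fix it.

\subsection{The Equilibrium}
Consider the two vectors $p=2\cdot\one\pm u$ on all $2N$ generators. Their entries lie in $[1,3]$. For each lever $n\in F$, at least one of them has $|(\Pi p_F)_n|\ge1/90$. Choose the one for which this holds at $rk/96$ or more levers.

Apply Lemma~\ref{lem:construct} to this $p$ with $J_n=[-1,1]$, as \eqref{eq:twins} permits. The resulting pure SFE is $3$-bounded. Its supplies $p-\nu$ are nonnegative, and only the $r$ lines of $\cM$ can congest. By \eqref{eq:twins},
\[
\Delta\ge\frac{|\nu|^2}4\ge\frac{rk}{4\cdot96\cdot90^2}.
\]
Since $rk>\frac12\sqrt{Nr/m}$, the theorem follows.

\end{document}
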